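# Nonparametric Design of Private Multisite Trials: A Tight Logarithmic Approximation for Lipschitz Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Participant-level privacy gives each site of a multisite trial increasing returns to enrollment, which makes budget allocation nonconvex. The existing guarantee for estimating a target-population average treatment effect (ATE) assumes a linear effect and loses a factor proportional to the number of parameters. We determine the best polynomial-time guarantee for several nonparametric models. We consider fixed allocations, binary outcomes, known populations on a finite covariate set, concentrated-privacy parameters at most one, and a budget $B$ that affords two participants per site.

For Lipschitz effects on any metric space, we compute an allocation whose mean squared error is within $O(\log B)$ of the minimax optimum over all allocations and all interactive public-transcript protocols. The constant is universal, and the logarithm multiplies only the privacy variance. The guarantee extends to bounded, total-variation and first-order Sobolev classes, and to $K$ candidate targets with factor $O(\log(KB))$.

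The order $\log B$ is optimal for Lipschitz effects unless P = NP. For arbitrary targets in two or more dimensions, Lipschitz smoothness is a computational threshold: at every Hölder order $\beta>1$, every polylogarithmic factor is NP-hard. For a nearly uniform target on a grid of fixed dimension, the optimal factor is $\Theta(\log B)$ at every $\beta$.

## 1 Introduction

A trial is often run at a few institutions in order to learn about a different population. Transporting its result requires a model for how the treatment effect varies with covariates (Dahabreh et al., 2019). The same model determines where participants should be recruited.

Anonymous (2026) showed that privacy changes the nature of this decision. When a site must protect its own participants, its information first grows quadratically with enrollment. For linear effects with $d$ parameters, that paper gives a minimax criterion, proves that exact optimization is NP-hard, and approximates the criterion within about $4d+10$. It leaves nonlinear effects and uncertain targets open.

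As an **example**, suppose that hospitals serve overlapping mixtures of many patient types, and that similar patients are only assumed to have similar effects. There is then one parameter per type, so a guarantee proportional to $d$ says little.

Two difficulties arise. First, a site's information depends on more than second moments, because rare patient types need large weights and large weights need more noise. Second, sites can be complements: two sites of little separate value may together permit an accurate extrapolation. We therefore ask:

> *For which treatment effect models can a nearly minimax private trial be designed in polynomial time, and how close to minimax can it be?*

Table 1 gives our answer for Hölder classes.

**Table 1:** Best polynomial-time ratio to the minimax risk, assuming P ≠ NP. There is one target, the site populations are arbitrary, and the budget affords two participants per site.

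| Smoothness | Covariates and target | Ratio |
|---|---|---|
| $\beta\le1$ | any dimension, arbitrary target | $\Theta(\log B)$ |
| $\beta>1$ | grid of fixed dimension, nearly uniform target | $\Theta(\log B)$ |
| $\beta>1$ | dimension at least two, arbitrary target | above every power of $\log B$ |

Our **contributions** are as follows.

1. We give a deterministic logarithmic approximation for effect classes defined by a convex submodular roughness, given a solver for an associated convex program. It also covers finitely many candidate targets (Theorem 2).
2. We prove that the logarithm is necessary for Hölder classes. With arbitrary targets in the plane, no polylogarithmic ratio is possible above Lipschitz smoothness unless P = NP (Theorem 3).
3. As a tool, we characterize the private minimax risk within a factor of 54 for every symmetric convex class in our setting (Theorem 1). Both computational results therefore concern the statistical risk itself.

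## 2 Related work

**Experimental design for target-population effects.** The closest work is Anonymous (2026), from which we take the trial model, the protocol class and the design objective. Without privacy, Montiel Olea et al. (2026) relate minimax-regret site selection under Lipschitz-type bounds to the $k$-median problem, and Bouyamourn (2026) selects sites by Wasserstein optimization. Both treat a site as one covariate point and choose a given number of sites. Our sites are distributions, and their sample sizes are chosen. Dang et al. (2026) give nonprivate stratified allocations for uncertain targets.

**Private estimation of linear functionals.** Theorem 1 combines known techniques. The duality between a modulus of continuity and affine estimators follows Donoho (1994); Rohde & Steinberger (2020) treat local privacy. Splitting a score into a clipped part and an $L_1$ remainder follows Canonne et al. (2019) and McMillan et al. (2022). The sitewise decomposition of transcript information is due to Cai & Li (2026).

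**Covering and approximation.** Our algorithm uses greedy submodular covering (Wolsey, 1982), the lattice argument of Topkis (1978), and exponential potentials as in Young (2001). The additions here are the reduction of private design to covering and the multiscale potential (11). Lemma 4 is a sampling inequality in the style of Narcowich et al. (2005) and Krieg & Sonnleitner (2024). Our hardness proofs start from Dinur & Steurer (2014). Encoding Label Cover in linear constraints goes back to Arora et al. (1997).

## 3 Problem setup

**Causal model and target population.** Site $s\in[S]$ has covariate distribution $Q_s$ on a finite set $\mathcal X$ and cost $c_s\ge1$ per participant. It enrolls $N_s$ independent participants and assigns $A\sim\mathrm{Bernoulli}(1/2)$ independently of their covariates and potential outcomes. Outcomes follow

$$
Y\mid X=x,\ A=a\ \sim\ \mathrm{Bernoulli}\Big(\frac{1+(2a-1)\tau(x)}2\Big).\tag{1}
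$$

Write $Qf=\sum_xQ(x)f(x)$. The ATE in a target population $T$ is $T\tau$. The effect $\tau$ lies in a known compact convex class $\mathcal F=-\mathcal F\subseteq[-1,1]^{\mathcal X}$.

**Effect classes.** A *roughness* is a lower semicontinuous convex function $\mathcal E:\mathbb R^{\mathcal X}\to[0,\infty]$ with $\mathcal E(0)=0$ and

$$
\mathcal E(f\vee g)+\mathcal E(f\wedge g)\le\mathcal E(f)+\mathcal E(g),\tag{2}
$$

where $\vee$ and $\wedge$ are the pointwise maximum and minimum. We call $\mathcal F$ *first-order* if $\mathcal F=\{\tau\in[-1,1]^{\mathcal X}:\mathcal E(\tau)\le1\}$ for an even roughness.

Sums of convex functions of values $\tau(x)$ and differences $\tau(x)-\tau(y)$ satisfy (2). First-order classes therefore include:

- all bounded effects;
- Lipschitz balls for any metric;
- total-variation and quadratic Sobolev balls on any weighted graph;
- Euclidean balls.

Our algorithm accesses $\mathcal E$ only through the concave maximization (10). We assume that this can be solved to additive error $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. In the examples above it is a convex quadratic program.

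For $\mathcal X\subset[0,1]^p$, the Hölder ball $\mathcal H_\beta$ consists of restrictions of functions on $[0,1]^p$ with two properties. Their partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by one. Those of the highest order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant one. Distances in the cube use the supremum norm. For $\beta\le1$, $\mathcal H_\beta$ is the bounded Lipschitz ball for the metric $\|x-y\|^\beta$, so it is first-order.

A target is *$C_0$-regular* if $\mathcal X=\{0,1/M,\dots,1\}^p$ and $\max_xT(x)\le C_0\min_xT(x)$.

**Privacy and public design inputs.** Sites use independent private randomness and communicate only through a public transcript $G$. They may reuse records over any almost surely finite number of rounds. Replacing one record at site $s$ must change the law of $G$ by at most $\alpha\rho_s$ in Rényi divergence of every order $\alpha>1$. This is $\rho_s$-zCDP (Bun & Steinke, 2016). We assume $0<\rho_s\le1$. All populations, costs and privacy parameters are public.

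**Feasible designs and risk.** Let $\mathcal D_B=\{N\in\mathbb N_0^S:\sum_sc_sN_s\le B\}$. There are $K\ge1$ candidate targets. The relevant one is announced after enrollment and before any release. Define

$$
R_N^\star(T)=\inf_{\text{protocol},\,\widehat\tau}\ \sup_{\tau\in\mathcal F}\mathbb E\{\widehat\tau(G)-T\tau\}^2,\qquad
\mathfrak R^\star=\min_{N\in\mathcal D_B}\max_{k\le K}R_N^\star(T_k).\tag{3}
$$

An algorithm has *ratio* $\Gamma$ if it returns $N\in\mathcal D_B$ with $\max_kR_N^\star(T_k)\le\Gamma\,\mathfrak R^\star$.

## 4 Statistical characterization

### 4.1 Private information

Let $H_v(t)=\max_{|\alpha|\le v}(2\alpha t-\alpha^2)$ be the Huber function. It equals $t^2$ for $|t|\le v$ and $2v|t|-v^2$ otherwise. Define

$$
J_s(\tau;n)=\max_{v\ge0}\Big\{n\,Q_sH_v(\tau)-\frac{2v^2}{\rho_s}\Big\},\qquad J_N(\tau)=\sum_sJ_s(\tau;N_s).\tag{4}
$$

At clipping level $v$, a site supplies a gain linear in its sample size and pays a fixed *privacy charge* $\mathrm{ch}_s(v)=2v^2/\rho_s$. The function $J_s$ is nondecreasing in $|\tau|$ and in $n$. It is convex in $n$ and vanishes at $n=0$, so it is superadditive in $n$.

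For a compact convex set $\mathcal C\ni0$, put

$$
\omega_{\mathcal C}(N;T)=\max\{T\tau:\tau\in\mathcal C,\ J_N(\tau)\le1\}.\tag{5}
$$

### 4.2 Minimax target-ATE risk

Consider weights $a_s:\mathcal X\to\mathbb R$, with $a_s=0$ when $N_s=0$. Let $L_a\tau=\sum_sQ_s(a_s\tau)$, and define

$$
b_{\mathcal C}(a)=\max_{\tau\in\mathcal C}(T\tau-L_a\tau),\qquad
V^{\rm samp}(a)=\sum_s\frac{Q_sa_s^2}{N_s},\qquad
V^{\rm priv}(a)=\sum_s\frac{2\|a_s\|_\infty^2}{\rho_sN_s^2}.\tag{6}
$$

Sums omit inactive sites, and $V=V^{\rm samp}+V^{\rm priv}$.

**Theorem 1 (Minimax characterization).** *For every compact convex $\mathcal C\ni0$ and all positive privacy parameters,*

$$
\omega_{\mathcal C}(N;T)=\min_a\big\{\sqrt{V(a)}+b_{\mathcal C}(a)\big\}.\tag{7}
$$

*In the setting of Section 3, every design and target satisfy*

$$
\tfrac1{54}\,\omega_{\mathcal F}(N;T)^2\le R_N^\star(T)\le\min_a\{V(a)+b_{\mathcal F}(a)^2\}\le\omega_{\mathcal F}(N;T)^2.\tag{8}
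$$

Appendix A gives the proof. For linear effects on finite supports, (8) avoids the squared leverage factor in Theorem 2 of Anonymous (2026). In exchange it uses the site distributions, and not only their second moments.

## 5 Design and estimation

Without $V^{\rm priv}$, the objective in (8) is jointly convex in the weights and the continuous sample sizes. The nonconvexity studied below comes entirely from privacy.

### 5.1 Computing the design

**Theorem 2 (Logarithmic approximation).** *Let $B\ge2\sum_sc_s$ and $\mathfrak R^\star>0$, and put $\Lambda=\log(2K/\mathfrak R^\star)$. Let the site populations be arbitrary, and assume one of the following.*

*(i) $\mathcal F$ is first-order, with the solver assumed in Section 3. The targets are arbitrary.*

*(ii) $\mathcal F=\mathcal H_\beta$ for fixed $\beta>1$ and $p$, and every target is $C_0$-regular.*

*A deterministic algorithm, running in time polynomial in the input length and $\Lambda$, returns $\widehat N\in\mathcal D_B$ at which each target has weights satisfying*

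$$
b_{\mathcal F}(a)^2+V^{\rm samp}(a)\le C\,\mathfrak R^\star,\qquad V^{\rm priv}(a)\le C\Lambda\,\mathfrak R^\star.\tag{9}
$$

*Its ratio is therefore $O(\Lambda)$. The constant is universal in (i) and depends only on $(p,\beta,C_0)$ in (ii).*

Suppose that $\mathcal F$ contains the constant function $\gamma>0$. Then $J_N(\gamma/\sqrt B)\le1$ for every feasible $N$, so $\mathfrak R^\star\ge\gamma^2/(54B)$. Hence $\Lambda=O(\log(KB))$ for the bounded, Lipschitz, Hölder, total-variation and Sobolev classes.

The linear model with $d$ one-hot covariates and $\|\theta\|_2\le r\le1$ is also first-order. For one target the ratio there is $O(\log(dB/r))$, compared with the earlier factor of order $d$.

**Covering deficit.** Both cases reduce to a set of nonnegative functions $\mathcal G=\{g\in[0,1]^{\mathcal X}:\mathcal E(g)\le1\}$, for a roughness $\mathcal E$. A purchase of $n$ participants at site $s$ and level $v$ has gain $\ell_{s,n,v}(g)=nQ_sH_v(g)$. Fix an accuracy $\delta$. For a nonnegative combination $\ell$ of gains, define

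$$
\Delta_k(\ell)=\Big[\max_{g\in[0,1]^{\mathcal X}}\Big\{\frac{2T_kg}\delta-2-2\mathcal E(g)-\ell(g)\Big\}\Big]_+.\tag{10}
$$

A design of accuracy $\delta$ supplies purchases that bring this deficit to zero. Property (2) gives purchases diminishing returns, so sites act as substitutes.

**Multiscale potential.** Greedy covering overspends by a logarithmic factor. We arrange for it also to *overcover* by that factor, so that its sample sizes can be scaled back to the budget. For $\lambda=\lceil\log_2(4K/\delta)\rceil$, it decreases

$$
\Phi_k(\ell)=\sum_{i=1}^\lambda i\,2^{-i}\Delta_k(\ell/i).\tag{11}
$$

Adding one optimal design halves $\Phi_k$, while $\Phi_k(\ell)\le2^{-\lambda}$ means that $\ell/\lambda$ already has small deficit. Scaling down removes the excess expenditure but leaves the privacy charges. This is why only $V^{\rm priv}$ carries a logarithm. Appendix B gives the algorithm and proof.

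**Theorem 3 (Hardness of approximation).** *The following hold even with one target, unit costs, $\rho_s=1/B$ at every site, $B\ge2S$, and $B$ polynomial in the input length.*

*(a) For every $\beta>0$ and $p\ge1$ there is $c>0$ such that ratio $c\log B$ is NP-hard for $\mathcal H_\beta$. The target may be taken uniform on a grid.*

*(b) Let $\beta>1$ and $p\ge2$, and allow arbitrary targets. Ratio $(\log B)^C$ is NP-hard for $\mathcal H_\beta$, for every constant $C$. For $\epsilon\in(0,1)$, no polynomial-time algorithm has ratio $2^{(\log B)^{1-\epsilon}}$ unless NP has quasipolynomial-time algorithms.*

Above Lipschitz smoothness, two nearby covariate values reveal a derivative that can be extrapolated. Part (b) places such pairs so that each one helps only if both of its sites are enrolled. Appendix C gives the reductions.

### 5.2 Private estimation after allocation

Let $D=(2A-1)(2Y-1)$. Given weights $a$, each active site releases

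$$
\frac1{N_s}\sum_{i=1}^{N_s}a_s(X_{si})D_{si}+\mathcal N\Big(0,\frac{2\|a_s\|_\infty^2}{\rho_sN_s^2}\Big),\tag{12}
$$

and the coordinator adds the releases. Minimizing $V+b_{\mathcal F}^2$ at fixed $N$ is a convex problem. One round thus suffices for the risk in Theorem 2, although the benchmark allows interaction. Since $\omega_{\mathcal F}(N;T)$ is convex in $T$, the same allocation has risk $O(\Lambda)\mathfrak R^\star$ for every mixture of the candidate targets.

## 6 Conclusion

The number of parameters does not determine the difficulty of private trial design. Under first-order restrictions, sites are substitutes and a logarithmic ratio is attainable in any dimension. Higher smoothness permits extrapolation from pairs of sites. With arbitrary targets, this rules out polylogarithmic ratios already in the plane unless P = NP.

**Limitations and future work.** The benchmark is the best fixed allocation, and the populations are known. The budget condition is used in the final rounding step. The hard instances have strong privacy, and the case $p=1$, $\beta>1$ with arbitrary targets is not settled. The constants in Theorem 2 are large, and we report no experiments.

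## References

Anonymous. Experimental design for target-population treatment effect estimation under heterogeneous privacy constraints. Submission to ICLR 2027, 2026.

S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 54, 1997.

A. Bouyamourn. Experimental site selection under directional distribution shifts. arXiv:2511.04658, 2026 version.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

T. T. Cai and Y. Li. A van Trees lower bound for fully interactive differentially private federated learning. arXiv:2605.19813, 2026.

C. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman. The structure of optimal private tests for simple hypotheses. *STOC*, 2019.

I. Dahabreh, S. Robertson, E. Tchetgen, E. Stuart, and M. Hernán. Generalizing causal inferences from individuals in randomized trials to all trial-eligible individuals. *Biometrics*, 75, 2019.

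H. Dang, L. Pham, and M. Nguyen. Target-weighted Neyman allocation. arXiv:2608.06512, 2026.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.

D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 1994.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 44, 2024.

L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 13, 1975.

A. McMillan, A. Smith, and J. Ullman. Instance-optimal differentially private estimation. arXiv:2210.15819, 2022.

J. L. Montiel Olea, B. Prallon, C. Qiu, J. Stoye, and Y. Sun. Externally valid selection of experimental sites via the k-median problem. arXiv:2408.09187, 2026 version.

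F. Narcowich, J. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 74, 2005.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

A. Rohde and L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.*, 48, 2020.

D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 26, 1978.

L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2, 1982.

N. Young. Sequential and parallel algorithms for mixed packing and covering. *FOCS*, 2001.

## A Proof of the risk characterization

**Duality.** Substituting $a_s=N_s\alpha_s$ shows that $J_N(\tau)=\max_a\{2L_a\tau-V(a)\}$. Optimizing the scale of $a$, we see that $J_N(\tau)\le1$ exactly when $L_a\tau\le\sqrt{V(a)}$ for all $a$. Hence

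$$
\omega_{\mathcal C}(N;T)=\max_{\tau\in\mathcal C}\inf_a\{T\tau-L_a\tau+\sqrt{V(a)}\}.
$$

The expression is affine in $\tau$ and convex in $a$, and $\mathcal C$ is compact and convex. The minimax theorem gives (7). The minimum is attained because $\sqrt V$ is a norm and $b_{\mathcal C}\ge0$.

**Upper bound.** The average in (12) has sensitivity at most $2\|a_s\|_\infty/N_s$, so the release is $\rho_s$-zCDP. Since $\mathbb E[D\mid X]=\tau(X)$ and $D^2=1$, the estimator has mean $L_a\tau$ and variance at most $V(a)$. By symmetry of $\mathcal F$, its absolute bias is at most $b_{\mathcal F}(a)$. Together with (7), this proves the upper inequalities in (8).

**Lower bound.** Let $\tau$ attain $\omega_{\mathcal F}(N;T)$. Consider the submodel $u\tau$, $|u|\le1/2$, and any admissible protocol. A record $z$ at site $s$ has probability $Q_s(x)(1+uD\tau(x))/4$. For a function $f$, put

$$
U_s(f)=\sum_{i=1}^{N_s}\frac{D_{si}f(X_{si})}{1+uD_{si}\tau(X_{si})}.
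$$

Each summand has mean zero, and $U_s(\tau)$ is the score of site $s$. There are finitely many datasets, so the transcript law is a finite mixture with smooth weights. Its score is $\sum_s\mathbb E[U_s(\tau)\mid G]$.

Given the public history, the law of a message depends only on the sender's dataset. The transcript likelihood therefore factors over sites, and the datasets are independent given $G$. For $s\ne t$,

$$
\mathbb E\big[\mathbb E[U_s(\tau)\mid G]\,\mathbb E[U_t(\tau)\mid G]\big]=\mathbb E[U_s(\tau)U_t(\tau)]=0.
$$

The Fisher information is thus $I(u)=\sum_s\|\mathbb E[U_s(\tau)\mid G]\|_2^2$.

Fix an active site and a maximizer $v$ in (4). Let $\tau^c$ be $\tau$ clipped to $[-v,v]$, and let $\tau^r=\tau-\tau^c$. Stationarity gives $v=\rho_sN_sQ_s|\tau^r|/2$. Since $H_v(\tau)=(\tau^c)^2+2v|\tau^r|$,

$$
J_s(\tau;N_s)=N_sQ_s(\tau^c)^2+\tfrac12\rho_sN_s^2(Q_s|\tau^r|)^2.\tag{13}
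$$

For the clipped part, $\|\mathbb E[U_s(\tau^c)\mid G]\|_2^2\le\mathbb EU_s(\tau^c)^2\le\frac43N_sQ_s(\tau^c)^2$.

For the remainder, let $W_{iz}$ be the density of the law of $G$ given that record $i$ equals $z$, relative to the law of $G$. Both laws are mixtures over paired datasets that differ in at most that record. Privacy at order two and joint convexity of $\chi^2$ give $\|W_{iz}-1\|_2^2\le\kappa_s:=e^{2\rho_s}-1$. Bayes' rule gives

$$
\mathbb E[U_s(\tau^r)\mid G]=\sum_i\sum_z\tfrac14Q_s(x)D\,\tau^r(x)\,(W_{iz}-1),
$$

where subtracting one is allowed because the coefficients sum to zero. This variable has norm at most $N_s\sqrt{\kappa_s}\,Q_s|\tau^r|$.

The triangle inequality, Cauchy–Schwarz and (13) now yield

$$
I(u)\le\sum_s\Big(\frac43+\frac{2\kappa_s}{\rho_s}\Big)J_s(\tau;N_s)\le\frac43+2(e^2-1).
$$

The prior $2\cos^2(\pi u)$ on $[-1/2,1/2]$ has Fisher information $4\pi^2$. By the van Trees inequality (Gill & Levit, 1995), the risk is at least

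$$
\frac{(T\tau)^2}{4/3+2(e^2-1)+4\pi^2}\ge\frac{(T\tau)^2}{54}.\qquad\square
$$

## B Construction of the experimental design

### B.1 Algorithm

Let $\mathcal E$ be any roughness and $\mathcal G=\{g\in[0,1]^{\mathcal X}:\mathcal E(g)\le1\}$. Put

$$
\omega^\star=\min_{N\in\mathcal D_B}\max_k\omega_{\mathcal G}(N;T_k)\le1.
$$

A *move* is a pair $(s,n)$ with $n\in\{1,2,4,\dots\}$ and $c_sn\le2B$. Its weight is $w(s,n)=c_sn/B+1/S\le3$. The *levels* at site $s$ are $0$ and $1,\frac12,\frac14,\dots$, ending with the first whose charge is at most $1/S$. Every positive level has charge above $1/(4S)$.

**Algorithm 1** (input $\delta\in(0,1]$, with $\lambda=\lceil\log_2(4K/\delta)\rceil\ge2$).

1. Set all $\ell_k=0$ and $n_s^{\rm tot}=0$. Call target $k$ *open* while $\Phi_k(\ell_k)>2^{-\lambda}$.
2. If no target is open, return $\widehat N_s=\lceil n_s^{\rm tot}/(50\lambda)\rceil$.
3. For each move, open target and level, compute
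$$
r_k(s,n,v)=1-\frac{\Phi_k(\ell_k+\ell_{s,n,v})}{\Phi_k(\ell_k)},\qquad
\nu_k(s,n)=\max_v\Big\{r_k(s,n,v)-\frac{\mathrm{ch}_s(v)}{20}\Big\}.
$$
4. Choose a move satisfying the following inequality, or report failure if there is none:
$$
\sum_{k\text{ open}}\Phi_k(\ell_k)\,\nu_k(s,n)\ge\frac{w(s,n)}{16}\sum_{k\text{ open}}\Phi_k(\ell_k).
$$
5. Add $n$ to $n_s^{\rm tot}$. For each open $k$, take a level $v$ attaining $\nu_k(s,n)$, add $\ell_{s,n,v}$ to $\ell_k$, and charge $\mathrm{ch}_s(v)$ to $k$. Go to step 2.

### B.2 Covering properties

**Lemma 1 (An optimal design covers).** *If $\delta\ge\omega^\star$, there are moves $(s,n_s)$ of total weight at most 3 with the following property. For each $k$ there are levels $v_{sk}$ of total charge at most 5 such that $\ell_k^\star=\sum_s\ell_{s,n_s,v_{sk}}$ satisfies $\Delta_k(\ell_k^\star)=0$.*

*Proof.* Take $N$ attaining $\omega^\star$, and round each positive $N_s$ up to a power of two $n_s$. The total weight is at most $2+1$.

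Fix $k$. By (7), some weights satisfy $\sqrt{V(a)}+b\le\delta$, where $b=b_{\mathcal G}(a)$. Put $\alpha_s=a_s/(\delta N_s)$. Then $\sum_s\mathrm{ch}_s(\|\alpha_s\|_\infty)=V^{\rm priv}(a)/\delta^2\le1$. Let $v_{sk}$ be the least positive level that is at least $\min\{1,\|\alpha_s\|_\infty\}$. The total charge is at most $4+1$.

For $g\in[0,1]^{\mathcal X}$ we have $H_{v_{sk}}(g)\ge2\alpha_sg-\alpha_s^2$. This also holds when $\|\alpha_s\|_\infty>1$, since $H_1(g)=g^2$. Therefore

$$
\ell_k^\star(g)\ge2L_ag/\delta-V(a)/\delta^2.
$$

If $\mathcal E(g)<\infty$, convexity puts $g/(1+\mathcal E(g))$ in $\mathcal G$, so $T_kg-L_ag\le b(1+\mathcal E(g))$. It follows that

$$
\frac{2T_kg}\delta-\ell_k^\star(g)\le\frac{V(a)}{\delta^2}+\frac{2b}\delta(1+\mathcal E(g))\le2+2\mathcal E(g).\qquad\square
$$

**Lemma 2 (Diminishing returns and halving).** *Let $\ell,\ell^1,\dots,\ell^q$ be nonnegative combinations of gains. If $\Delta_k(\sum_j\ell^j)=0$, then*

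$$
\sum_{j=1}^q\{\Phi_k(\ell)-\Phi_k(\ell+\ell^j)\}\ge\tfrac12\Phi_k(\ell).
$$

*Proof.* Drop the index $k$, and let $\Delta^0$ denote (10) without the positive part. For any nonnegative combinations $\ell,\ell',\ell''$, we claim that

$$
\Delta^0(\ell+\ell')+\Delta^0(\ell+\ell'')\le\Delta^0(\ell)+\Delta^0(\ell+\ell'+\ell'').\tag{14}
$$

Let $g'$ and $g''$ attain the two terms on the left. Use $g'\vee g''$ in the first term on the right and $g'\wedge g''$ in the second. The functions $T$ and $\ell$ are sums over coordinates, so their totals are unchanged. The total roughness does not increase, by (2). Gains are nondecreasing on $[0,1]^{\mathcal X}$, so $\ell'(g'\wedge g'')\le\ell'(g')$ and $\ell''(g'\wedge g'')\le\ell''(g'')$. This proves (14).

Both terms on the left are at most $\Delta^0(\ell)$, so (14) survives taking positive parts. It therefore holds for $\Delta$ and for $\Phi$. With $\ell^\star=\sum_j\ell^j$, telescoping gives

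$$
\sum_j\{\Phi(\ell)-\Phi(\ell+\ell^j)\}\ge\Phi(\ell)-\Phi(\ell+\ell^\star).
$$

The deficit is convex and nonincreasing in its argument, and $\Delta(\ell^\star)=0$. Hence $\Delta(\ell+\ell^\star)=0$ and, for $i\ge2$,

$$
i\,\Delta\Big(\frac{\ell+\ell^\star}i\Big)\le(i-1)\,\Delta\Big(\frac\ell{i-1}\Big).
$$

Multiplying by $2^{-i}$ and summing gives $\Phi(\ell+\ell^\star)\le\Phi(\ell)/2$. □

### B.3 Greedy analysis and integer recovery

Let $J'$ and $\omega'$ denote (4) and (5) with every $\rho_s$ replaced by $50\lambda\rho_s$. These are used only in the analysis. The releases always use $\rho_s$.

**Lemma 3.** *Algorithm 1 makes at most $25\lambda S$ moves and succeeds whenever $\delta\ge\omega^\star$. If it succeeds and $B\ge2\sum_sc_s$, then $\widehat N\in\mathcal D_B$ and $\omega'_{\mathcal G}(\widehat N;T_k)\le53\delta$ for every $k$.*

*Proof.* **A move exists.** Suppose $\delta\ge\omega^\star$. By Lemmas 1 and 2, every open target has $\sum_s\nu_k(s,n_s)\ge\frac12-\frac5{20}=\frac14$. These moves are common to all targets and have total weight at most 3. One of them therefore satisfies step 4, even with 12 in place of 16.

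**Total weight.** Initially $\sum_k\Phi_k(0)\le4K/\delta\le2^\lambda$. Since $r_k\ge\nu_k$ at the chosen level, a move of weight $w$ multiplies the sum of the open potentials by at most $1-w/16$. Before the last move this sum exceeds $2^{-\lambda}$. The total weight is thus at most $16\log(4^\lambda)+3\le25\lambda$. Each move weighs at least $1/S$, which bounds their number. On success,

$$
\sum_sc_s\widehat N_s\le\frac{25\lambda B}{50\lambda}+\sum_sc_s\le B.
$$

**Total charge.** Level zero shows that $\nu_k\ge0$. Each charge to target $k$ is therefore at most $20r_k$, and the corresponding move multiplies $\Phi_k$ by $1-r_k$. As above, $\sum r_k\le\log(4^\lambda)+1\le2\lambda$. The total charge to $k$ is at most $50\lambda$.

**Accuracy.** Split $n_s^{\rm tot}/(50\lambda)$ according to the moves, and use superadditivity. In each term take the level chosen for $k$, or zero if $k$ was no longer open. This gives

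$$
J'_{\widehat N}(g)\ge\frac{\ell_k(g)}{50\lambda}-1.
$$

At termination, the last term of (11) gives $\Delta_k(\ell_k/\lambda)\le1$. For $g\in\mathcal G$ with $J'_{\widehat N}(g)\le1$, we conclude that

$$
2T_kg/\delta\le1+2+2+\ell_k(g)/\lambda\le105.\qquad\square
$$

**Numerical accuracy.** It suffices to evaluate each potential to additive error $10^{-5}2^{-\lambda}/S$. This perturbs each $r_k$, and the weighted average of the $\nu_k$, by less than $10^{-4}/S$. The existence argument has slack $w/48\ge1/(48S)$. The required progress is at least $1/(16S)$, and positive charges exceed $1/(4S)$. The bounds $25\lambda$, $50\lambda$ and $\Delta_k(\ell_k/\lambda)\le1$ therefore still hold.

### B.4 Higher smoothness with a regular target

For $\beta>1$, let

$$
\mathcal G_\beta=\{h^\beta:\ h:\mathcal X\to[0,1]\text{ is 1-Lipschitz}\}.
$$

This set is compact, contains zero, and is closed under $\vee$ and $\wedge$. It is convex because, by Minkowski's inequality, $(th_1^\beta+(1-t)h_2^\beta)^{1/\beta}$ is 1-Lipschitz. The function equal to zero on $\mathcal G_\beta$ and infinity elsewhere is therefore a roughness.

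Approximate membership in $\mathcal G_\beta$ is easy to test, and the set contains a ball of radius of order $1/M$ around the constant $1/2$. The ellipsoid method thus solves (10) to the required accuracy in polynomial time (Grötschel et al., 1988).

From now on, fix a smooth $\chi:\mathbb R^p\to[0,1]$ that equals one on $[-\frac12,\frac12]^p$ and is supported in $(-1,1)^p$.

**Lemma 4 (Pointwise comparison).** *Let $T$ be $C_0$-regular. There is $c=c(p,\beta,C_0)>0$ such that:*

*(a) for every $\tau\in\mathcal H_\beta$, some $g\in\mathcal G_\beta$ has $g\le|\tau|$ and $Tg\ge c\,T|\tau|$;*

*(b) for every $g\in\mathcal G_\beta$, some $\tau\in\mathcal H_\beta$ has $0\le\tau\le g$ and $T\tau\ge c\,Tg$.*

*Proof.* Constants depend only on $(p,\beta,C_0)$. A ball of radius $t\le4$ centered at a grid point has $T$-mass comparable to $(t+1/M)^p$.

Given $r:\mathcal X\to[0,1]$, scan the points with $r>0$ in decreasing order of $r$. Keep $x$ if its ball of radius $2r(x)$ misses all previously kept balls. Call the kept points $x_j$, and put $r_j=r(x_j)$. Every scanned $x$ is within $4r_j$ of some $x_j$ with $r_j\ge r(x)$. Hence

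$$
T(r^\beta)\le C\sum_jr_j^\beta(r_j+1/M)^p.\tag{15}
$$

For (b), take $r=g^{1/\beta}$ and $\tau(x)=c'\sum_jr_j^\beta\chi(2(x-x_j)/r_j)$. The summands have disjoint supports and uniformly bounded Hölder norms. On the $j$th support, $r\ge r_j/2$. For small $c'$ we therefore have $\tau\in\mathcal H_\beta$ and $\tau\le g$. Also $\tau=c'r_j^\beta$ within distance $r_j/4$ of $x_j$, so (15) gives (b).

For (a), take $r=|\tau|^{1/\beta}$ and $h(x)=\min_{y\in\mathcal X}\{r(y)+\|x-y\|\}$. Then $g=h^\beta$ lies in $\mathcal G_\beta$, and $g\le|\tau|$. We claim that each $x$ with $r(x)>0$ has a grid point $x'$ satisfying

$$
\|x'-x\|\le r(x),\qquad h(x')\ge c_1r(x),\tag{16}
$$

for a constant $c_1\in(0,1]$.

Write $r=r(x)$. Let $f$ be a Hölder extension of $\tau$, and let $P$ be its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $x$. Choose a cube $I\subseteq[0,1]^p$ of side $c_2r$ containing $x$. For small $c_2$, we have $|f-P|\le r^\beta/4$ on $I$.

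Norm equivalence for polynomials of bounded degree gives $\sup_I\|\nabla P\|\le C\sup_I|P|/r$. Since $\sup_I|P|\ge|P(x)|=r^\beta$, some subcube $I'$ of side $c_3r$ has $|P|\ge r^\beta/2$ throughout. Thus $|f|\ge r^\beta/4$ on $I'$.

- If $c_3r\ge3/M$, take a grid point $x'$ in the middle third of $I'$. Every grid point either has $r(y)\ge r/4$ or lies at distance at least $c_3r/3$ from $x'$.
- Otherwise take $x'=x$. Then $h(x)\ge\min\{r,1/M\}\ge c_3r/3$.

This proves (16). Now $h\ge c_1r_j/2$ on the ball of radius $c_1r_j/2$ around $x_j'$. These balls lie inside the kept balls, so they are disjoint. Comparison with (15) proves (a). □

### B.5 Proof of Theorem 2

In case (i), let $\mathcal G$ be the nonnegative part of $\mathcal F$. Applying (2) to $\tau$ and $0$ gives $\mathcal E(\tau_+)\le\mathcal E(\tau)$. Also $T\tau_+\ge T\tau$ and $J_N(\tau_+)\le J_N(\tau)$. Hence $\omega_{\mathcal F}=\omega_{\mathcal G}$.

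In case (ii), let $\mathcal G=\mathcal G_\beta$. Lemma 4 and monotonicity of $J_N$ in $|\tau|$ give $c\,\omega_{\mathcal F}\le\omega_{\mathcal G}\le\omega_{\mathcal F}/c$.

Both comparisons hold for all designs and all positive privacy parameters. By Theorem 1, $(\omega^\star)^2\asymp\mathfrak R^\star$.

Run Algorithm 1 with $\delta=1,\frac12,\frac14,\dots$ until it first fails, and keep the last successful output. The first run succeeds. By Lemma 3 and (7), success implies

$$
\omega^\star\le\max_k\omega_{\mathcal G}(\widehat N;T_k)\le53\sqrt{50\lambda}\,\delta.
$$

The search therefore ends after $O(\Lambda)$ runs, each with $\lambda=O(\Lambda)$. Each run solves polynomially many programs (10). Failure at $\delta/2$ implies $\delta<2\omega^\star$.

The retained output thus has $\omega'_{\mathcal F}(\widehat N;T_k)^2\le C\mathfrak R^\star$ for all $k$. Applying (7) with parameters $50\lambda\rho_s$ gives weights with

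$$
b_{\mathcal F}(a)^2+V^{\rm samp}(a)+\frac{V^{\rm priv}(a)}{50\lambda}\le C\mathfrak R^\star.
$$

This proves (9), and (8) gives the ratio. □

## C Proofs of the hardness results

Here $n$ is the size of the combinatorial instance and is assumed large. Constants depend only on $(p,\beta)$. Take $c_s=1$ and $\rho_s=1/B$. Since $N_s\le B$,

$$
2B\sum_s\frac{\|a_s\|_\infty^2}{N_s^2}\le V(a)\le3B\sum_s\frac{\|a_s\|_\infty^2}{N_s^2}.\tag{17}
$$

For $t\ge0$ supported on the active sites, Hölder's inequality gives

$$
\sum_st_s^{2/3}\le\Big(B^2\sum_s\frac{t_s^2}{N_s^2}\Big)^{1/3}.\tag{18}
$$

By Theorem 1, the output of a ratio-$\Gamma$ algorithm admits weights with

$$
V(a)+b_{\mathcal F}(a)^2\le54\,\Gamma\,\mathfrak R^\star.\tag{19}
$$

Write $q=\lceil\beta\rceil$. A smooth function whose derivatives of order at most $q$ are bounded by $1/p$ belongs to $\mathcal H_\beta$.

### C.1 Theorem 3(a): reduction from Set Cover

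Approximating Set Cover within $\frac12\log n$ is NP-hard (Dinur & Steurer, 2014, Corollary 1.5).

**Embedding.** Take a grid with $m$ points, where $n<m\le Cn$, and let $T$ be uniform. Identify the elements with distinct grid points, and call the other points spare. Each set becomes a site. It puts mass $1/m$ on each of its elements and spreads the rest evenly over the spare points. Each spare point then has mass at least $1/m$. Let $B=n^{2q+7}$.

**Optimal risk.** Let the smallest cover have $k\le n$ sets. Give each of them $\lfloor B/k\rfloor$ participants. Assigning each grid point to one of these sites yields weights in $[0,1]$ with $L_a=T$. By (8) and (17), $\mathfrak R^\star\le12k^3/B$.

**Recovering a fractional cover.** Let $N$ have ratio $\Gamma\le\log B$, and take weights satisfying (19). For $\gamma=c'n^{-q}$, the function $\gamma\mathbf 1_{\{x\}}$ belongs to $\mathcal H_\beta$ for every grid point $x$. For each element $x$,

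$$
\frac\gamma m\Big(1-\sum_{s\ni x}\|a_s\|_\infty\Big)\le b_{\mathcal F}(a)\le\sqrt{648\,\Gamma n^3/B}\le\frac\gamma{2m}.
$$

Thus $t_s=2\|a_s\|_\infty$ is a fractional cover. By (17), it satisfies $B^2\sum_st_s^2/N_s^2\le1296\,\Gamma k^3$. Minimizing this quadratic over fractional covers supported on the active sites finds such a $t$ in polynomial time. By (18), $\sum_st_s^{2/3}\le11\,\Gamma^{1/3}k$.

**Rounding.** Put $L=1+\log n$, and select every set with $t_s\ge1/L$. The other sets fractionally cover all remaining elements. The greedy algorithm covers those elements using at most $L$ times that fractional weight (Lovász, 1975). The resulting cover has size at most

$$
\sum_s\min\{1,Lt_s\}\le L^{2/3}\sum_st_s^{2/3}\le11\,\Gamma^{1/3}L^{2/3}k.
$$

For $\Gamma=c\log B$ with $c$ small enough, this is at most $\frac12k\log n$. □

### C.2 Theorem 3(b): reduction from Label Cover

An instance is a bipartite multigraph without isolated vertices, with $|E|\le n$ edges and labels $\{1,\dots,n\}$. Each edge $e=(u,u')$ has a partial map $\pi_e$ and is satisfied by the label pairs $(\sigma,\pi_e(\sigma))$. The value is the largest fraction of edges that one labeling satisfies.

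For every $C$, distinguishing value one from value at most $(\log n)^{-C}$ is NP-hard (Dinur & Steurer, 2014, Corollary 1.4; edge weights can be rounded to multiplicities). By the PCP theorem and Raz (1998), the distinction with $2^{-(\log n)^{1-\epsilon}}$ has no polynomial-time algorithm unless NP has quasipolynomial-time algorithms.

We construct a design instance with $B=n^{O(1)}$ on which ratio $\Gamma\le n$ distinguishes value one from value below $c/\Gamma^2$. Both assertions of Theorem 3(b) follow. It suffices to treat $p=2$, since the construction can be placed in a face of a larger cube.

**Embedding.** Choose a positive integer $r$ with $1+1/r\le\min\{\beta,2\}$. Set

$$
j=q+2,\qquad\varepsilon=n^{-jr},\qquad\eta=\Big(\frac\varepsilon{2n}\Big)^q.
$$

Number the edges, and put $x_e=((2e-1)/(2n),0)$. For each label $\sigma$ in the domain of $\pi_e$, define

$$
z_e=x_e+(0,\varepsilon),\qquad y^0_{e\sigma}=x_e+\Big(\frac{\sigma\varepsilon}n,0\Big),\qquad y^1_{e\sigma}=y^0_{e\sigma}+\frac\eta\varepsilon(z_e-y^0_{e\sigma}).
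$$

Each pair $(y^0_{e\sigma},y^1_{e\sigma})$ points toward $z_e$. Its members have heights $0$ and $\eta$, and they are at distance $\eta\le\varepsilon/(4n)$. The set $\mathcal X$ consists of these points and $o=(0,1)$. The target is uniform on the $z_e$.

There is one site $(u,\sigma)$ for each vertex and label. For $e=(u,u')$, site $(u,\sigma)$ owns $y^0_{e\sigma}$ and site $(u',\pi_e(\sigma))$ owns $y^1_{e\sigma}$. Let $d_u$ be the degree of $u$, and let $\theta_u=\lceil d_u^{3/2}\rceil$. A site at $u$ puts mass $1/(n^2\theta_u)$ on each of its at most $n^2$ points, and the rest on $o$. Finally, set

$$
B=2|E|\,n^{4+2j}\eta^{-2},\qquad W=\frac{n^2\varepsilon}{\eta|E|},\qquad\text{so that}\qquad\frac{|E|^3W^2}B=\frac{\varepsilon^2n^{-2j}}2.\tag{20}
$$

The budget is a polynomially bounded integer multiple of $2|E|$, and $B\ge2S$.

**Optimal risk when the value is one.** Fix a satisfying labeling. Give the selected site at $u$ exactly $d_uB/(2|E|)$ participants. For each edge, extrapolate from its satisfied pair. The gradient of a Hölder extension is $(1/r)$-Hölder, so

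$$
\Big|\tau(z_e)-\Big(1-\frac\varepsilon\eta\Big)\tau(y^0_{e\sigma})-\frac\varepsilon\eta\,\tau(y^1_{e\sigma})\Big|\le C\varepsilon^{1+1/r}=C\varepsilon n^{-j}.
$$

Averaging over edges uses weights of magnitude at most $W\theta_u$. By (17) and $\theta_u^2\le4d_u^3$, they have $V\le96|E|^3W^2/B$. With (20), this gives

$$
\mathfrak R^\star\le C|E|^3W^2/B.\tag{21}
$$

**Small bias forces complete pairs.** Still assuming value one, take weights satisfying (19). Put $t_{u\sigma}=2\|a_{u\sigma}\|_\infty/(W\theta_u)$. For an edge $e$ and a subset $I$ of the domain of $\pi_e$, consider

$$
f(x)=\gamma\Big\{x^{(2)}\chi\big(4n(x-x_e)\big)-\eta\sum_{\sigma\in I}\chi\Big(\frac{2n(x-y^0_{e\sigma})}\varepsilon\Big)\Big\},\qquad\gamma=c'n^{-q},
$$

where $x^{(2)}$ is the height of $x$. The first term in braces has derivatives of order at most $q$ bounded by $Cn^q$. The small bumps have disjoint supports, and the choice of $\eta$ bounds their derivatives by $C$. Hence $f\in\mathcal H_\beta$ for small $c'$.

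On $\mathcal X$, the function $f$ has only the following nonzero values:

- $\gamma\varepsilon$ at $z_e$;
- $-\gamma\eta$ at $y^0_{e\sigma}$ for $\sigma\in I$;
- $\gamma\eta$ at $y^1_{e\sigma}$ for $\sigma\notin I$.

Choose $I$ so that, in every pair, the nonzero value falls at the site with the smaller $t$. Then

$$
b_{\mathcal F}(a)\ge Tf-L_af\ge\frac{\gamma\varepsilon}{|E|}\Big(1-\frac12\sum_\sigma\min\{t_{u\sigma},t_{u'\pi_e(\sigma)}\}\Big).
$$

On the other hand, (19)–(21) give $b_{\mathcal F}(a)\le C\sqrt\Gamma\,\varepsilon n^{-j}\le\gamma\varepsilon/(2|E|)$. Together with (17), this shows that

$$
\sum_\sigma\min\{t_{u\sigma},t_{u'\pi_e(\sigma)}\}\ge1\quad\text{for every }e,\qquad
B^2\sum_{u,\sigma}\frac{\theta_u^2t_{u\sigma}^2}{N_{u\sigma}^2}\le C_1\Gamma|E|^3.\tag{22}
$$

Given the output $N$, a convex quadratic program decides whether some $t\ge0$ supported on the active sites satisfies (22). Our procedure accepts exactly in that case. We have shown that it accepts every instance of value one.

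**Acceptance implies large value.** Suppose that (22) holds, and put $C_u=\sum_\sigma t_{u\sigma}^{2/3}$. By (18),

$$
\sum_{e=(u,u')}(C_u+C_{u'})=\sum_ud_uC_u\le\sum_{u,\sigma}(\theta_ut_{u\sigma})^{2/3}\le(C_1\Gamma)^{1/3}|E|.
$$

At least half of the edges therefore have $C_u+C_{u'}\le\mu:=2(C_1\Gamma)^{1/3}$. At each vertex, list the labels with $t_{u\sigma}\ge(2\mu)^{-3}$. On such an edge, both lists have at most $4\mu^3$ labels.

The unlisted labels at $u$ contribute at most $(2\mu)^{-1}C_u\le1/2$ to the first sum in (22). Some listed $\sigma$ must then contribute at least $1/(8\mu^3)$, so $\pi_e(\sigma)$ is listed at $u'$.

Choose a label uniformly and independently from each nonempty list, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\frac12(4\mu^3)^{-2}=c/\Gamma^2$. The procedure therefore rejects every instance of smaller value. □
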